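# Double AR Models Without Intercept of High Order: an Exponentially Small Limit to Stabilization by Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first-order double AR model without intercept (DARWIN model), volatility can lower the growth rate of the autoregression by a fixed amount, so that a stable model may have an explosive root. This paper determines how much of this effect survives when $p$ characteristic roots are prescribed. The innovations are i.i.d. from a fixed law with zero mean, unit variance and a bounded density. For $p/2$ conjugate pairs of common modulus, and for all but an exponentially small fraction of their frequencies, no predictable volatility lowers the growth rate by more than $Ke^{-cp}$. Conversely, for any $p$ roots, a reduction of $e^{-Cp}$ is attained by a higher-order DARWIN model having them among its roots, and by a threshold DARWIN model of order $p$. The best reduction in the worst case is therefore $e^{-\Theta(p)}$. Under a finite third moment, and for a fraction of the frequencies tending to one, every ordinary DARWIN model of order exactly $p$ with such conjugate pairs grows strictly faster than its AR part. An explicit seasonal example is also given.

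## 1 Introduction

Conditional heteroscedasticity can slow the growth of an autoregression. The first-order double autoregressive (DAR) model, for instance, may be strictly stationary with a unit or an explosive root; see Borkovec and Klüppelberg (2001), Ling (2004) and, for a vector model with unit roots, Nielsen and Rahbek (2014). The effect is seen most directly in the DARWIN(1) model of Li, Guo and Zhu (2015),

$$y_t=\phi y_{t-1}+\eta_t\sqrt{\alpha y_{t-1}^2}.\tag{1.1}$$

For symmetric innovations with a logarithmic moment condition, these authors showed that $n^{-1}\log|y_n|$ converges to the Lyapunov exponent $\gamma=E\log|\phi+\eta_t\sqrt\alpha|$. They called the model stable when $\gamma=0$. With normal innovations, $\gamma$ can lie about $0.245$ below $\log|\phi|$, so stability is compatible with $|\phi|$ up to about $1.278$.

Their concluding section proposes the higher-order version, the DARWIN($q$) model

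$$y_t=\sum_{i=1}^q\phi_iy_{t-i}+\eta_t\Big(\sum_{i=1}^q\alpha_iy_{t-i}^2\Big)^{1/2},\tag{1.2}$$

where the $\alpha_i\ge0$ are not all zero. Put $\Phi(z)=1-\sum_i\phi_iz^i$, and call $\lambda\neq0$ a *characteristic root* if $\Phi(1/\lambda)=0$. Replacing $y_t$ by $r^ty_t$, with $r>0$, gives another model of the form (1.2). This multiplies the roots by $r$ and adds $\log r$ to the exponent. Because there is no intercept, the following two questions are thus the same. How explosive can the roots of a stable model be? How far can volatility push the exponent below the growth rate of the AR part?

The scalar case is understood. Theorem 3.4 of Ranade and Sahai (2019) shows that the best logarithmic decay rate of $x_t=x_{t-1}+s_t\eta_t$, over all predictable $s_t$, is $\max_d\{-E\log|1+d\eta_t|\}$ when $\eta_t$ has no atoms. For symmetric innovations, model (1.1) attains it.

At higher orders, Ling (2007) and Cline and Pu (2004) express stationarity through a Lyapunov exponent, which in general has to be simulated for each parameter value. Vector control systems with random gains have been studied in the mean-square sense; see Elia (2005) and Arya, Chiu and Ranade (2021). That theory does not detect the present effect, since zero-mean shocks can only increase second moments. We know of no published result on how the attainable reduction of the exponent depends on the number of roots.

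This paper finds that dependence. For $p$ equally spaced roots, a reduction of order $1/p$ is easy to obtain. For $p$ roots of common modulus with typical frequencies, we prove that the reduction is exponentially small, whatever the volatility. We also prove that an exponentially small reduction is available for every choice of roots. For typical frequencies, and under a finite third moment, the DARWIN($p$) model itself gives no reduction, so extra lags or a richer volatility are needed.

Some tools have precedents. Peres, Popov and Sousi (2013) use a negative power of a Euclidean norm as a supermartingale for adaptively chosen random walks. Their trace condition fails for steps along a single line, which is the situation here, so we build a norm that anticipates the directions of future shocks. Random points with small power sums go back to Erdős and Rényi (1957). Our construction needs a multiple of a given polynomial with small coefficients; an $\ell^1$ form of that problem is studied by Gluskin, Meyer and Pajor (1994). We obtain it by comparing volumes, a device familiar from impossibility proofs in control, such as that of Nair and Evans (2004).

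Section 2 gives the lower bounds and Section 3 the constructions. Section 4 combines them, Section 5 treats a seasonal example, and Section 6 lists what remains open. The longer proofs are in the Appendix.

## 2 Lower bounds for the Lyapunov exponent

We work with the general model

$$y_t=\sum_{i=1}^q\phi_iy_{t-i}+\sigma_t\eta_t,\qquad t\ge1,\tag{2.1}$$

and write $Y_t=(y_t,\dots,y_{t-q+1})^{\mathrm T}$. The following assumption is in force throughout.

**Assumption 2.1.** The $\eta_t$ are i.i.d. copies of a variable $\eta$ with mean zero, variance one and a bounded density $f$. There is a filtration $\{\mathcal F_t\}$ such that $Y_0$ is $\mathcal F_0$-measurable, $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and $\sigma_t\in[0,\infty)$ is $\mathcal F_{t-1}$-measurable. Moreover, $\sigma_1>0$ almost surely (a.s.).

The last requirement rules out paths without noise. No moment or functional form is imposed on $\sigma_t$. Thus (2.1) covers DARWIN, DAR, AR-GARCH and stochastic volatility models.

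A *root list* $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_p)$ is a list of nonzero complex numbers for which $P(z)=\prod_i(1-\lambda_iz)$ has real coefficients. A model *has $\boldsymbol\lambda$ among its roots* if $P$ divides $\Phi$.

**Theorem 2.1.** *There are constants $\mu\in(0,1)$ and $K<\infty$, depending only on $\sup f$, with the following property. Let $\boldsymbol\lambda$ be a root list with all $|\lambda_i|\ge\rho>0$, and let $N\geq1$ be an integer such that*

$$\Big|\frac1p\sum_{i=1}^p(\rho/\lambda_i)^j(\rho/\bar\lambda_i)^l\Big|\le\mu\qquad\text{for }0\le j<l<N.\tag{2.2}$$

*Then every model (2.1), of any order, with $\boldsymbol\lambda$ among its roots satisfies*

$$\liminf_{n\to\infty}\frac1n\log\|Y_n\|\ge\log\rho-\frac KN\qquad\text{a.s.}$$

When all moduli equal $\rho$, condition (2.2) says that $|p^{-1}\sum_i(\lambda_i/\rho)^n|\le\mu$ for $1\le n<N$. In other words, the cycles of the model stay out of phase for $N$ steps. Most frequencies stay out of phase for an exponentially long time.

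**Theorem 2.2.** *Let $c=\mu^2/16$ and $p=2k$. Fix $r_1,\dots,r_k\ge\rho>0$, and draw $\theta_1,\dots,\theta_k$ independently and uniformly from $(0,\pi)$. With probability at least $1-2e^{-cp}$, the frequencies are such that every model (2.1) with $r_1e^{\pm\mathrm i\theta_1},\dots,r_ke^{\pm\mathrm i\theta_k}$ among its roots satisfies*

$$\liminf_{n\to\infty}\frac1n\log\|Y_n\|\ge\log\rho-Ke^{-cp}\qquad\text{a.s.}$$

The order, the remaining roots and the volatility may all be chosen after the frequencies are known. If $\log\rho>Ke^{-cp}$, none of these choices gives a stable or a strictly stationary process.

For model (1.2) with no extra lags, more is true.

**Theorem 2.3.** *Suppose also that $E|\eta|^3<\infty$. Let $p=2k$ and $\rho>0$, and draw the frequencies as in Theorem 2.2. With probability tending to one as $p\to\infty$, they have the following property. For every DARWIN($p$) model with roots $\rho e^{\pm\mathrm i\theta_1},\dots,\rho e^{\pm\mathrm i\theta_k}$, there is a constant $\kappa_0>0$ such that*

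$$\liminf_{n\to\infty}\frac1n\log\|Y_n\|\ge\log\rho+\kappa_0\qquad\text{a.s.}$$

At these frequencies the DARWIN($p$) model can be stable only if $\rho<1$, whatever the values of $\alpha_1,\dots,\alpha_p$.

*Remark 2.1.* The density assumption cannot simply be dropped from Theorem 2.1. If $\eta=\pm1$ with equal probabilities and $\sigma_t=|\sum_i\phi_iy_{t-i}|$, then each $y_t$ vanishes with conditional probability at least $1/2$. A run of $q$ zeros occurs a.s., and the path stays at zero from then on.

## 3 Stabilizing models

Define

$$\bar\gamma=\operatorname{ess\,sup}\ \limsup_{n\to\infty}\frac1n\log|y_n|.$$

This is unchanged when $|y_n|$ is replaced by $\|Y_n\|$, and it equals the Lyapunov exponent whenever $n^{-1}\log\|Y_n\|$ has a constant a.s. limit.

Besides (1.2), we consider the *threshold DARWIN($p$) model*

$$y_t=\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\Big(\sum_{i=1}^p\alpha_{ij}y_{t-i}^2\Big)^{1/2}\qquad\text{if }Y_{t-1}\in R_j.\tag{3.1}$$

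Here $\alpha_{ij}>0$, and $R_1,\dots,R_J$ partition $\mathbb R^p$ into cones, each defined by finitely many homogeneous linear inequalities. This is an intercept-free threshold AR-ARCH model in the sense of Cline and Pu (2004), with the same AR part in every regime.

**Theorem 3.1.** *There is a constant $C<\infty$, depending only on the law of $\eta$, such that the following holds for every $p\ge1$ and every root list with $\max_i\log|\lambda_i|\le e^{-Cp}$.*

*(i) Some DARWIN($q$) model with $q\le e^{Cp}$ has $\boldsymbol\lambda$ among its roots and has $\bar\gamma<0$ for all initial values.*

*(ii) Some threshold DARWIN($p$) model has exactly the roots $\boldsymbol\lambda$ and has $\bar\gamma<0$ for all initial values.*

The roots may be repeated or arbitrarily close to one another.

*Remark 3.1.* The proof gives constants $a_0>0$ and $\tau\in(0,1)$, depending only on the law of $\eta$, such that model (1.2) with $\alpha_i=a_0^2\phi_i^2$ satisfies

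$$\bar\gamma\le\frac2q\log\Big(\tau\sum_{i=1}^q|\phi_i|^{1/2}\Big)\qquad\text{whenever }\ \tau\sum_{i=1}^q|\phi_i|^{1/2}<1.\tag{3.2}$$

The main step is to show that such coefficients are compatible with any prescribed roots of modulus at most $\exp(e^{-Cp})$.

## 4 The largest reduction of the exponent

For a root list $\boldsymbol\lambda$ of length $p$, consider three classes of models:

- $\mathcal D$, the models (1.2) of any order with $\boldsymbol\lambda$ among their roots;
- $\mathcal T$, the models (3.1) with roots $\boldsymbol\lambda$;
- $\mathcal V$, all models (2.1) with $\boldsymbol\lambda$ among their roots.

For each class $\mathcal M$, define the largest attainable reduction by

$$\Delta_{\mathcal M}(\boldsymbol\lambda)=\max_i\log|\lambda_i|-\inf_{\mathcal M}\bar\gamma .$$

The rescaling $y_t\mapsto r^ty_t$ shows that $\Delta_{\mathcal M}(r\boldsymbol\lambda)=\Delta_{\mathcal M}(\boldsymbol\lambda)$. We may therefore apply Theorem 3.1 with $\max_i\log|\lambda_i|=e^{-Cp}$. In the other direction, $\mathcal V$ contains $\mathcal D$ and $\mathcal T$, and Theorem 2.2 bounds $\Delta_{\mathcal V}$. For odd $p$, we append the root $1$ to a suitable list of $p-1$ roots of modulus one. This proves the main result.

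**Theorem 4.1.** *Under Assumption 2.1, let $\mathcal M$ be any of $\mathcal D,\mathcal T,\mathcal V$.*

*(i) Every root list of length $p$ has $\Delta_{\mathcal M}(\boldsymbol\lambda)\ge e^{-Cp}$.*

*(ii) For $p/2$ conjugate pairs of common modulus with independent uniform frequencies, $\Delta_{\mathcal M}(\boldsymbol\lambda)\le Ke^{-cp}$ with probability at least $1-2e^{-cp}$.*

*(iii) For all large $p$, with the infimum over root lists of length $p$,*

$$e^{-Cp}\le\inf_{\boldsymbol\lambda}\Delta_{\mathcal M}(\boldsymbol\lambda)\le Ke^{-c(p-1)}.$$

*Remark 4.1.* The theorem counts how many roots of modulus $e^\delta$ a model with $\bar\gamma\le0$ can carry as $\delta\downarrow0$. Any list of at most $C^{-1}\log(1/\delta)$ such roots can be carried. A typical list of more than $c^{-1}\log(K/\delta)$ cannot. By contrast, (3.2) with $\Phi(z)=1-e^{p\delta}z^p$ shows that $p$ equally spaced roots can be carried whenever $p<2\log(1/\tau)/\delta$.

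## 5 A seasonal example

Several seasonal cycles with different periods already make the reduction smaller than any power of $p$. Let $x\ge1/\mu$ be an integer, let $s_1,\dots,s_r$ be the primes in $(x,2x]$, and take

$$P(z)=\prod_{j=1}^r(1+z+\dots+z^{s_j-1}).$$

Its degree satisfies $rx\le p\le2rx$, and its root list has power sums

$$\sum_{i=1}^p\lambda_i^n=\sum_{j:\,s_j\mid n}s_j-r.$$

At most $\log n/\log x$ of the $s_j$ divide $n$. Hence

$$-\frac1x\le\frac1p\sum_{i=1}^p\lambda_i^n\le\frac{2\log n}{r\log x},$$

and (2.2) holds with $\rho=1$ and $N=\lceil x^{\mu r/2}\rceil$.

On the other hand, $P$ divides $1-z^q$ for $q=\prod_js_j\le(2x)^r$. Theorem 2.1 and (3.2) give

$$2\log(1/\tau)\,(2x)^{-r}\le\Delta_{\mathcal D}(\boldsymbol\lambda)\le\Delta_{\mathcal V}(\boldsymbol\lambda)\le Kx^{-\mu r/2}.$$

By the prime number theorem, $r\log x\sim x$, and $x$ has the same order as $\sqrt{p\log p}$. Both reductions are therefore $\exp\{-\Theta(\sqrt{p\log p})\}$. The single seasonal factor $1-z^p$ allows a reduction of at least $2\log(1/\tau)/p$.

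## 6 Concluding remarks

The stable region of the DARWIN(1) model extends a fixed distance beyond the unit circle. With $p$ prescribed roots, the distance that can be guaranteed is $e^{-\Theta(p)}$. Higher-order DARWIN models attain this order, and no other volatility specification improves it.

The constants $c$ and $C$ are not matched. The value of $c$ from our proof is very small, so the results describe large $p$ and give no numerical guidance at low orders. The word "typical" refers to independent uniform frequencies, and not to Lebesgue measure on the AR coefficients.

Two questions remain. One is whether $p^{-1}\log\inf_{\boldsymbol\lambda}\Delta_{\mathcal V}(\boldsymbol\lambda)$ converges. The other is whether the order $q$ in Theorem 3.1(i) must be exponential in $p$; Theorem 2.3 only excludes $q=p$.

## Appendix: Technical Proofs

### Three lemmas

**Lemma A.1.** *There are $\beta_0,c_0\in(0,1)$, depending only on $\sup f$, such that for all real $a,s$ and all $|\beta|\le\beta_0$,*

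$$E\{(1+\beta s\eta)^2+(a+s\eta)^2\}^{-1/4}\le1-c_0\min(a^2+s^2,1).$$

*Proof.* Put $Z=a+s\eta$ and $r^2=EZ^2=a^2+s^2$. We may assume $r>0$. With $B=\max(4,2\sup f)$, we first show that

$$\Pr(|Z|\le\varepsilon r)\le B\varepsilon^{2/3},\qquad\varepsilon>0.\tag{A.1}$$

It suffices to take $r=1$ and $\varepsilon<1/8$. If $|s|\ge\varepsilon^{1/3}$, the probability is at most $2\varepsilon\sup f/|s|$. Otherwise $|a|-\varepsilon>1/2$, and Chebyshev's inequality bounds it by $4s^2$. This proves (A.1).

Integrating (A.1) gives $E|Z|^{-1/2}\le4Br^{-1/2}$. The expectation in the lemma is thus at most $1/2$ when $r\ge r_0:=64B^2$.

Now let $r\le r_0$, and put $H=1+Z^2$ and $D=2\beta s\eta=2\beta(Z-a)$. The expression in braces is at least $H+D$. If $\beta_0\le1/(2+4r_0)$, then $|D|\le|\beta|(1+2r_0)H\le H/2$, and Taylor's formula gives

$$(H+D)^{-1/4}\le H^{-1/4}-\tfrac14DH^{-5/4}+D^2.$$

We have $ED=0$, $ED^2\le4\beta^2r^2$ and $0\le1-H^{-5/4}\le2|Z|$. By the Cauchy–Schwarz inequality, $|E(DH^{-5/4})|\le4|\beta|r^2$.

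By (A.1), $|Z|>(2B)^{-3/2}r$ with probability at least $1/2$. Hence $EH^{-1/4}\le1-c_1r^2$ for $r\le r_0$, where $c_1>0$ depends only on $B$. The expectation in the lemma is therefore at most $1-(c_1-|\beta|-4\beta^2)r^2$, and it remains to take $\beta_0$ small. ∎

Fix $h\le\min(1/100,\beta_0/280)$ with $1/h$ a positive integer, and set

$$\mu=h^4,\qquad K=\log(1/h),\qquad\psi(x)=(|x|/h-1)_+^2 .$$

The function $\psi$ is convex, and $\psi'$ is Lipschitz with constant $2/h^2$. Moreover,

$$|\psi'|=2\psi^{1/2}/h,\qquad x\psi'(x)\ge2\psi(x),\qquad\psi(tx)\le t^2\psi(x)\quad(|t|\le1).$$

Let $\Lambda$ be an invertible linear map of a finite-dimensional real inner product space, with $\|\Lambda^{-1}\|\le1$. Let $b_0$ be a unit vector, put $b_j=\Lambda^{-j}b_0$, and assume that

$$|\langle b_j,b_l\rangle|\le\mu\qquad\text{for }0\le j<l<N.\tag{A.2}$$

For $0\le n\le N$, define

$$Q_n(u)=\|u\|^2+\sum_{j=1}^n\psi(\langle u,b_j\rangle),\qquad|x|_n=\max\{\langle u,x\rangle:Q_n(u)\le1\}.$$

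The norm $|x|_n$ discounts the components of $x$ on which one of the next $n$ shocks can act. The set $\{Q_n\le1\}$ is convex and symmetric. Since $\|b_j\|\le1$, it lies between the balls of radii $h$ and $1$. Thus

$$h\|x\|\le|x|_n\le\|x\|,\qquad|x|_0=\|x\|.\tag{A.3}$$

**Lemma A.2.** *Let $0\le n<N$ and $Q_n(u)+\psi(\langle u,b_0\rangle)\le1$. There is a number $\kappa$ with $|\kappa|\le5h$ such that $v=b_0-\kappa u$ satisfies*

$$|x|_n^2\ge\langle u,x\rangle^2+\langle v,x\rangle^2/70^2\qquad\text{for all }x.$$

*Proof.* Write $Q=Q_n$ and $I(x)=\{1\le j\le n:|\langle x,b_j\rangle|>h\}$. If $\|x\|\le3$, then $I(x)$ has fewer than $18/h^2$ elements. Indeed, by (A.2), the Gram matrix of any $18/h^2$ of the vectors $b_1,\dots,b_n$ has norm at most $1+18\mu/h^2\le2$. If their indices all belonged to $I(x)$, summing over them would give $18<\sum_j\langle x,b_j\rangle^2\le2\|x\|^2\le18$.

The hypothesis implies $\|u\|\le1$ and $|\langle u,b_j\rangle|\le2h$ for $0\le j\le n$. Put

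$$T=\langle\nabla Q(u),b_0\rangle,\qquad R=\langle\nabla Q(u),u\rangle\ge2Q(u).$$

By the Cauchy–Schwarz inequality,

$$|T|\le4h+\frac{2\mu}h\sum_{j\in I(u)}\psi(\langle u,b_j\rangle)^{1/2}\le4h+\frac{2\mu}h\cdot\frac{\sqrt{18}}h\le5h.$$

Let $\kappa=T/R$ if $Q(u)\ge1/2$, and $\kappa=0$ otherwise. Then $|\kappa|\le5h$, $\|v\|^2\le2$, and

$$|\langle v,b_j\rangle|\le\mu+10h^2\le11h^2\le h\qquad(1\le j\le n).$$

In particular, $Q(\pm v/2)\le1$.

Let $|w|\le1$, so that $\|u+wv\|\le3$. Only indices in $I(u)\cup I(u+wv)$ contribute to the Taylor remainder of the sum defining $Q$. There are at most $36/h^2$ of them, and each contributes at most $w^2(11h^2)^2/h^2$. Therefore

$$Q(u+wv)\le Q(u)+w(T-\kappa R)+(2+36\cdot121)w^2\le1+70^2w^2.$$

In the last step, $T-\kappa R=0$ if $Q(u)\ge1/2$, while $Q(u)+|T|\le1$ otherwise. Since $Q(tx)\le t^2Q(x)$ for $|t|\le1$, we obtain

$$Q\Big(\frac{u+wv}{\sqrt{1+70^2w^2}}\Big)\le1.$$

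This also holds for $|w|>1$. In that case $(u+wv)/(1+2|w|)$ is a convex combination of $u$ and $\pm v/2$, and $1+2|w|\le70|w|$. Consequently

$$|x|_n\ge\sup_{w\in\mathbb R}\frac{|\langle u,x\rangle+w\langle v,x\rangle|}{\sqrt{1+70^2w^2}}=\Big(\langle u,x\rangle^2+\frac{\langle v,x\rangle^2}{70^2}\Big)^{1/2}.\qquad∎$$

Call $x\neq0$ *aligned* if $|\langle\Lambda x,b_0\rangle|>10h\|x\|$. Put $\chi(x,s)=1$ if $x$ is aligned, and $\chi(x,s)=\min(s^2/\|x\|^2,1)$ otherwise. Let $c_2=c_0(h/14)^2$.

**Lemma A.3.** *For $1\le n\le N$, $x\ne0$ and $s\in\mathbb R$,*

$$E|\Lambda x+s\eta b_0|_{n-1}^{-1/2}\le\{1-c_2\chi(x,s)\}\,|x|_n^{-1/2}.$$

*Proof.* By homogeneity take $|x|_n=1$, so that $\|x\|\ge1$. Choose $\tilde u$ with $Q_n(\tilde u)\le1$ and $\langle\tilde u,x\rangle=1$, and put $u=(\Lambda^{-1})^{\mathrm T}\tilde u$. Then

$$\langle u,\Lambda x\rangle=1,\qquad\|u\|\le\|\tilde u\|,\qquad\langle u,b_j\rangle=\langle\tilde u,b_{j+1}\rangle.$$

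Hence $Q_{n-1}(u)+\psi(\langle u,b_0\rangle)\le Q_n(\tilde u)\le1$, and Lemma A.2 applies. Its vector $v$ satisfies $\langle v,b_0\rangle\ge1-10h^2\ge1/2$, and

$$|\Lambda x+s\eta b_0|_{n-1}^2\ge(1+\beta s'\eta)^2+(a+s'\eta)^2,$$

where

$$a=\frac{\langle\Lambda x,b_0\rangle-\kappa}{70},\qquad s'=\frac{s\langle v,b_0\rangle}{70},\qquad\beta=\frac{70\langle u,b_0\rangle}{\langle v,b_0\rangle}.$$

Here $|\beta|\le280h\le\beta_0$ and $|s'|\ge|s|/(140\|x\|)$. If $x$ is aligned, then also $|a|\ge h/14$. Lemma A.1 completes the proof. ∎

### Proof of Theorem 2.1

Let $L$ be the lag operator and $\Phi_i(z)=\Phi(z)/(1-\lambda_iz)$. The variable $x_{i,t}=\Phi_i(L)y_t$ is a linear function of $Y_t$, and

$$x_{i,t}=\lambda_ix_{i,t-1}+\sigma_t\eta_t.$$

Regard $\mathbb C^p$ as a real space with $\langle x,x'\rangle=\operatorname{Re}\sum_ix_i\bar x_i'$. Put

$$X_t=\rho^{-t}p^{-1/2}(x_{1,t},\dots,x_{p,t}),\qquad\Lambda=\operatorname{diag}(\lambda_i/\rho),\qquad b_0=p^{-1/2}(1,\dots,1).$$

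Then $\|\Lambda^{-1}\|\le1$, condition (2.2) gives (A.2), and

$$X_t=\Lambda X_{t-1}+\rho^{-t}\sigma_t\eta_tb_0.$$

Since $\sigma_1>0$ and $\eta_1$ has a density, $X_1\ne0$ a.s. Lemma A.3 then shows that all later $X_t$ are nonzero a.s. Applying that lemma $n$ times, and then (A.3), gives

$$E(\|X_{t+n}\|^{-1/2}\mid\mathcal F_t)\le|X_t|_n^{-1/2}\le h^{-1/2}\|X_t\|^{-1/2},\qquad0\le n\le N.\tag{A.4}$$

Iteration over blocks of length $N$ yields $E\{(\|X_n\|/\|X_1\|)^{-1/2}\}\le h^{-(n/N+1)/2}$ for all $n\ge1$. By Markov's inequality, for each $\varepsilon>0$,

$$\Pr\{\|X_n\|\le e^{-n(K/N+\varepsilon)}\|X_1\|\}\le h^{-1/2}e^{-n\varepsilon/2}.$$

The result follows from the Borel–Cantelli lemma, because $\|X_n\|$ is at most a constant times $\rho^{-n}\|Y_n\|$. ∎

### Proof of Theorem 2.2

The average in (2.2) equals

$$\frac1k\sum_{i=1}^k(\rho/r_i)^{j+l}\cos\{(l-j)\theta_i\}.$$

Its terms are independent, centered and bounded by one. By Hoeffding's (1963) inequality, its modulus exceeds $\mu$ with probability at most $2e^{-k\mu^2/2}=2e^{-4cp}$. Take $N=\lceil e^{cp}\rceil$. There are $N(N-1)/2\le e^{2cp}$ pairs $(j,l)$, so (2.2) fails with probability at most $2e^{-2cp}$. Theorem 2.1 applies whenever (2.2) holds. ∎

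### Proof of Theorem 2.3

Rescale so that $\rho=1$, and keep the notation of the last two proofs, with $N=\lceil e^{cp}\rceil$. Now $\Lambda$ is an isometry.

*Step 1: the frequencies.* The roots are distinct a.s. Put

$$\delta=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad m=\lceil2p/\delta\rceil,\qquad d_i=\frac1{\Phi_i(1/\lambda_i)},\qquad\nu=\frac{\min_i|d_i|^2}{\sum_i|d_i|^2}.$$

Each difference of two arguments has a bounded density modulo $2\pi$, so $\Pr(\delta<p^{-3})=O(1/p)$. If $\lambda_i=e^{\pm\mathrm i\theta_j}$, then

$$-\log|d_i|=\log|\lambda_i-\bar\lambda_i|+\sum_{l\ne j}\big(\log|\lambda_i-e^{\mathrm i\theta_l}|+\log|\lambda_i-e^{-\mathrm i\theta_l}|\big).$$

Given $\theta_j$, the terms of the sum are i.i.d. with uniformly bounded fourth moments. They are centered, since $\int_{-\pi}^\pi\log|1-e^{\mathrm iu}|\,du=0$. The sum therefore exceeds $cp/16$ in modulus with probability $O(p^{-2})$. The first term lies between $\log\delta$ and $\log2$.

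Thus, with probability tending to one, $\delta\ge p^{-3}$ and $|\log|d_i||\le cp/8$ for all $i$. Together with the previous proof, this shows that with probability tending to one,

$$\text{(A.2) holds},\qquad m\le2p^4,\qquad\nu\ge p^{-1}e^{-cp/2}.\tag{A.5}$$

Fix such frequencies. This event does not involve the $\alpha_j$.

*Step 2: the volatility cannot remain small.* Lagrange interpolation of $z^j$ at the points $1/\lambda_i$ gives $y_{t-j}=\sum_id_i\lambda_i^{-j}x_{i,t}$ for $0\le j<p$. Hence $\sigma_t=S(X_{t-1})$, where $S$ is the seminorm given by

$$S(x)^2=p\sum_{j=1}^p\alpha_j\Big|\sum_{i=1}^pd_i\lambda_i^{1-j}x_i\Big|^2.$$

In particular $X_0\neq0$. With $\ell=p\sum_j\alpha_j\sum_i|d_i|^2>0$, we have

$$S(x)^2\le\ell\|x\|^2,\qquad\sum_{n=0}^{m-1}S(\Lambda^nx)^2\ge\nu\ell\|x\|^2.\tag{A.6}$$

The first bound is the Cauchy–Schwarz inequality. For the second, the Gram matrix of the vectors $(\lambda_i^n)_{0\le n<m}$ has diagonal entries $m$ and off-diagonal entries of modulus at most $2/\delta$. Its least eigenvalue is at least $m-2(p-1)/\delta\ge1$.

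Put $a_t=\min(\sigma_t^2/\|X_{t-1}\|^2,1)$. We claim that

$$E\Big(\sum_{j=1}^ma_{t+j}\,\Big|\,\mathcal F_t\Big)\ge\frac{\nu\min(\ell,1)}{48m^4}.\tag{A.7}$$

By homogeneity take $\|X_t\|=1$. Let

$$U=\sqrt{2m},\qquad s_*=\frac{\sqrt{\nu\ell/m}}{1+\sqrt\ell\,mU}.$$

The event $G=\{\max_{1\le j\le m}|\eta_{t+j}|\le U\}$ has conditional probability at least $1/2$. Suppose that $G$ occurs and that $\sigma_{t+j}<s_*$ for all $1\le j\le m$. Then, for $0\le n<m$, we have $\|X_{t+n}-\Lambda^nX_t\|\le mUs_*$, and so

$$S(\Lambda^nX_t)<s_*(1+\sqrt\ell\,mU)=\sqrt{\nu\ell/m}.$$

This contradicts (A.6). On $G$ there is therefore a first $j\le m$ with $\sigma_{t+j}\ge s_*$. At that time $\|X_{t+j-1}\|\le1+mUs_*\le2$, so $a_{t+j}\ge s_*^2/4$. Since $(1+\sqrt\ell\,mU)^2\le6m^3\max(\ell,1)$, the claim follows.

*Step 3: a drift inequality.* There is a constant $K_1$, depending only on the law of $\eta$, such that

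$$E\log|1+s\eta|\ge-K_1s^2\qquad\text{for all }s.\tag{A.8}$$

To see this, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $E\eta=0$, the event $\{|s\eta|\le1/2\}$ contributes at least $-3s^2$. Its complement has probability at most $8|s|^3E|\eta|^3$. By (A.1), the negative part of $\log|1+s\eta|$ is bounded in $L^3$ uniformly in $s$, and Hölder's inequality gives (A.8).

Let $\|x\|=1$, $s=S(x)$, $x'=\Lambda x+s\eta b_0$ and $\beta=\langle\Lambda x,b_0\rangle$. Lemma A.3 and Jensen's inequality give

$$E\log|x'|_{n-1}\ge\log|x|_n+c_2\chi(x,s),\qquad1\le n\le N.$$

Also,

$$\|x'\|^2=(1+\beta s\eta)^2+(1-\beta^2)s^2\eta^2.$$

If $x$ is not aligned, then $|\beta|/\sqrt{1-\beta^2}\le\beta_0$. Lemma A.1 with $a=0$, followed by Jensen's inequality, gives $E\log\|x'\|\ge c_2\min(s^2,1)$. If $x$ is aligned, (A.6) and (A.8) give $E\log\|x'\|\ge-K_1\ell$.

Now set

$$\vartheta=\min\{1,(1+K_1/c_2)\ell\},\qquad W_n(x)=(1-\vartheta)\log\|x\|+\vartheta\log|x|_n.$$

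This choice ensures that $\vartheta c_2-(1-\vartheta)K_1\ell\ge c_2\min(\ell,1)$. Hence, whether or not $x$ is aligned,

$$EW_{n-1}(x')\ge W_n(x)+c_2\min(s^2,1).$$

*Step 4: conclusion.* Sum the last inequality over $N$ steps, using homogeneity. Since $W_0(x)=\log\|x\|$ and $W_N(x)\ge\log\|x\|-\vartheta K$, (A.7) gives

$$E\Big(\log\frac{\|X_{t+N}\|}{\|X_t\|}\,\Big|\,\mathcal F_t\Big)\ge\min(\ell,1)\Big\{\frac{c_2\nu\lfloor N/m\rfloor}{48m^4}-\Big(1+\frac{K_1}{c_2}\Big)K\Big\}.$$

By (A.5), the expression in braces is positive for all large $p$, and it does not depend on the $\alpha_j$. Denote the right side by $N\kappa_0$.

The block increments $\log(\|X_{t+N}\|/\|X_t\|)$ have uniformly bounded second moments. Their lower tails are controlled by (A.4), and they are at most $\sum_{j=1}^N\log(1+\sqrt\ell|\eta_{t+j}|)$. The strong law for martingale differences with bounded variances gives $\liminf n^{-1}\log\|X_n\|\ge\kappa_0$ along multiples of $N$. By (A.4) and the Borel–Cantelli lemma, the same bound holds along all $n$. ∎

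### Proof of Theorem 3.1

*Step 1: a contraction.* We find $a_0>0$ and $\tau\in(0,1)$ such that, for every finite sequence of real numbers $x_j$,

$$E\Big|\sum_jx_j+a_0\eta\Big(\sum_jx_j^2\Big)^{1/2}\Big|^{1/2}\le\tau\sum_j|x_j|^{1/2}.\tag{A.9}$$

The function $F(s)=E|1+s\eta|^{1/2}$ is continuous. The ratio $(|1+x|^{1/2}-1-x/2)/x^2$ is bounded and tends to $-1/8$ at zero, so $F(s)=1-s^2/8+o(s^2)$ by dominated convergence. Choose $a_0\in(0,1/4]$ such that $F(s)<1$ for $0<|s|\le2a_0$, and put

$$\tau=\max\Big\{\sqrt{3/4},\ \max_{a_0/4\le|s|\le2a_0}F(s)\Big\}<1.$$

Normalize so that $\sum_j|x_j|^{1/2}=1$, and write $u=\sum_jx_j$ and $w=(\sum_jx_j^2)^{1/2}$. Then $|u|\le\max_j|x_j|^{1/2}\le w^{1/2}\le1$. If $|u|\le1/2$, Jensen's inequality bounds the left side of (A.9) by $\sqrt{3/4}$. Otherwise $w\ge1/4$, and the left side equals $|u|^{1/2}F(a_0w/u)\le\tau$. This proves (A.9).

In model (1.2) with $\alpha_i=a_0^2\phi_i^2$, it follows that

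$$E(|y_t|^{1/2}\mid\mathcal F_{t-1})\le\tau\sum_i|\phi_i|^{1/2}|y_{t-i}|^{1/2}.$$

If $\tau_1=\tau\sum_i|\phi_i|^{1/2}<1$, induction gives

$$E(|y_t|^{1/2}\mid\mathcal F_0)\le\tau_1^{t/q}\|Y_0\|^{1/2}.\tag{A.10}$$

Markov's inequality and the Borel–Cantelli lemma now yield (3.2).

*Step 2: a multiple of $P$ with small coefficients.* Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)/\tau-\varepsilon>1$, and put

$$C=4\log(4/\varepsilon),\qquad\delta=\varepsilon^{2p},\qquad n=\lfloor256p^4/\delta^2\rfloor+1.$$

Since $4p\le4^p$, we have $n-1\le e^{Cp}$. Write

$$\zeta_i=1/\lambda_i,\qquad D=\prod_i|\zeta_i|,\qquad M=\prod_i\max(1,|\lambda_i|).$$

The hypothesis of the theorem gives $\log M\le pe^{-Cp}\le\delta/4$.

We work in the $p$-dimensional space $\mathbb R[z]/(P)$, with volume normalized by the basis $1,z,\dots,z^{p-1}$. Multiplication by $z$ is invertible and multiplies volumes by $D$. For $q\ge p$, define

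$$\mathcal B_q=\Big\{\sum_{j=0}^{q-1}g_jz^j:\sum_j|g_j|^{1/2}\le1\Big\},\qquad[x]_q=\min\Big\{\sum_{j=1}^q|g_j|^{1/2}:x=\sum_{j=1}^qg_jz^j\Big\}.$$

The function $[\,\cdot\,]_q$ is finite and subadditive, $[tx]_q=|t|^{1/2}[x]_q$, and $z\mathcal B_q=\{x:[x]_q\le1\}$.

We claim that $[1]_q<1/\tau$ for some $q$ with $p\le q<n$. Suppose not. For each such $q$, the set $\mathcal B_{q+1}$ contains both $z\mathcal B_q$ and $(1-\varepsilon)^2+\varepsilon^2z\mathcal B_q$. These two sets are disjoint, because every point $x$ of the second has $[x]_q\ge(1-\varepsilon)/\tau-\varepsilon>1$. Hence

$$\operatorname{vol}\mathcal B_{q+1}\ge(1+\delta)D\operatorname{vol}\mathcal B_q.$$

Since $\mathcal B_p$ contains the cube $[-p^{-2},p^{-2}]^p$, it follows that

$$\operatorname{vol}\mathcal B_n\ge2^pp^{-2p}\{(1+\delta)D\}^{n-p}.\tag{A.11}$$

For an upper bound, choose $0\le j_1<\dots<j_p<n$ to maximize $|\det(z^{j_1},\dots,z^{j_p})|$. By Cramer's rule, every $z^j$ with $0\le j<n$ has coordinates in $[-1,1]$ in this basis. So does every point of $\mathcal B_n$, since its coefficients satisfy $\sum_j|g_j|\le1$. Thus $\operatorname{vol}\mathcal B_n$ is at most $2^p$ times the modulus of this determinant.

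For distinct $\zeta_i$, the determinant is the Schur polynomial $\det(\zeta_i^{j_l})/\det(\zeta_i^{l-1})$. By continuity, it equals that polynomial for all $\zeta_i$. The Schur polynomial has nonnegative coefficients and degree at most $j_p-p+1\le n-p$ in each variable. Its value at $(1,\dots,1)$ is $\prod_{i<l}(j_l-j_i)/(l-i)\le n^{p(p-1)/2}$; see Macdonald (1995, Chapter I). Since $\prod_i\max(1,|\zeta_i|)=DM$,

$$\operatorname{vol}\mathcal B_n\le2^pn^{p(p-1)/2}(DM)^{n-p}.\tag{A.12}$$

Combining (A.11) and (A.12) gives $\{(1+\delta)/M\}^{n-p}\le n^{2p^2}$. Now $n\ge2p$, $\log(1+\delta)\ge\delta/2$ and $\log n\le\sqrt n$. Hence $n\delta/8\le2p^2\sqrt n$, that is, $n\le256p^4/\delta^2$. This contradicts the choice of $n$ and proves the claim.

We have found $q\le e^{Cp}$ and real $g_1,\dots,g_q$ such that

$$P(z)\ \text{ divides }\ 1-\sum_{j=1}^qg_jz^j,\qquad\tau\sum_{j=1}^q|g_j|^{1/2}<1.$$

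By (3.2), the DARWIN($q$) model with $\phi_j=g_j$ and $\alpha_j=a_0^2g_j^2$ proves (i).

*Step 3: reduction to order $p$.* Let $A$ be the companion matrix of the autoregression with polynomial $P$, and let $b=(1,0,\dots,0)^{\mathrm T}$, so that $Y_t=AY_{t-1}+\sigma_t\eta_tb$. The matrix $A$ is invertible. Define

$$V(x)=\inf\sum_{t\ge0}E\|Y_t\|^{1/2},\qquad Y_0=x,$$

where the infimum is over all sequences of nonnegative Borel functions $\sigma_t=\sigma_t(\eta_1,\dots,\eta_{t-1})$. Scaling and adding such sequences shows that $V(rx)=r^{1/2}V(x)$ for $r>0$, and that $V(x+x')\le V(x)+V(x')$.

To see that $V(\pm b)<\infty$, let $v_t$ follow the DARWIN($q$) recursion of Step 2, with $v_0=\pm1$ and $v_t=0$ for $t<0$. Denote its volatility by $\sigma_t$. Let $\Psi$ be the polynomial $(1-\sum_jg_jz^j)/P(z)$, and put $y_t=\Psi(L)v_t$. Then $Y_0=\pm b$ and $P(L)y_t=\sigma_t\eta_t$ for $t\ge1$. By (A.10), $\sum_tE\|Y_t\|^{1/2}<\infty$.

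Taking zero volatility for the first $j$ steps gives $V(\pm A^{-j}b)<\infty$ as well. The vectors $b,Ab,\dots,A^{p-1}b$ form a basis, and hence so do $A^{-j}b$ for $0\le j<p$. By subadditivity, there is a finite $K_2$ with

$$\|x\|^{1/2}\le V(x)\le K_2\|x\|^{1/2},\qquad|V(x)-V(x')|\le K_2\|x-x'\|^{1/2}.\tag{A.13}$$

Conditioning on $\eta_1$ in the definition of $V$ gives

$$V(x)\ge\|x\|^{1/2}+\inf_{s\ge0}EV(Ax+s\eta b).$$

The expectation is continuous in $s$. For each unit vector $x$, we can thus choose $s(x)>0$ with $EV(Ax+s(x)\eta b)\le V(x)-1/2$. By (A.13), there is a $d>0$, independent of $x$, such that

$$EV(Ax'+s(x)\eta b)\le V(x')-1/4\qquad\text{whenever }\|x'-x\|\le d.$$

Take a finite $d$-net $x_1,\dots,x_J$ of the unit sphere. Let $R_j$ consist of those $x$ for which $j$ is the first index maximizing $\langle x,x_j\rangle$, and put $\alpha_{ij}=s(x_j)^2$ in (3.1). By homogeneity, this model satisfies

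$$E\{V(Y_t)\mid\mathcal F_{t-1}\}\le V(Y_{t-1})-\tfrac14\|Y_{t-1}\|^{1/2}\le\Big(1-\frac1{4K_2}\Big)V(Y_{t-1}).$$

Thus $E(\|Y_t\|^{1/2}\mid\mathcal F_0)$ decays geometrically, and $\bar\gamma<0$ follows as in Step 1. This proves (ii). ∎
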